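# The Smallest Classifier That Beats Chance: A Phase Transition for Quadratic Discriminant Analysis in Imbalanced Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved regularized quadratic discriminant (R-QDA) of Bejaoui et al. separates two imbalanced Gaussian classes in dimension $p$ whose covariances differ in about $\sqrt p$ directions. It stores two $p\times p$ matrices to do so. We determine how far any learning method can reduce this storage. In a spiked model that satisfies their assumptions, the number of bits needed to beat chance has order $p^2$ when the majority class is below the Baik–Ben Arous–Péché threshold, $p^{4/3}$ at the threshold, and $p$ above it. We obtain the order throughout the transition, with no logarithmic loss. Near the threshold we also obtain the exact limiting error of the best classifier of a given size. It is attained by storing leading sample eigenvectors at $0.906$ bits per coordinate.

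## I. Introduction

Quadratic discriminant analysis is the Bayes rule for Gaussian classes with unequal covariances. When the dimension $p$ is comparable to the sample sizes, the covariances are poorly estimated and the rule has to be regularized. Elkhalil et al. [2] showed that R-QDA has a nontrivial limiting error when the training set is balanced and the covariances differ substantially in about $\sqrt p$ directions. Bejaoui et al. [1] extended this to imbalanced training sets, using one regularization parameter per class and a corrected bias.

The resulting classifier is about as large as its training set. Since the classes differ in only $\sqrt p$ directions, one would expect a much smaller classifier to work, such as a spiked rule of the kind proposed in [3]. The lower bounds for QDA in [4], [5] concern the attainable error and do not address this question.

The closest results come from the study of memorization. Brown et al. [6] proved that nearly optimal learners must retain a constant fraction of their training set in certain mixtures with many subpopulations that are observed only once. A sharp constant for a Gaussian problem of this type appears in [9]. For binary classification of Gaussians with different means from $n$ samples, Feldman, Kornowski and Lyu [7] proved a memorization bound of order $p/n$. For rank-one principal component analysis, [8] gives a bound of order $p^2/n$ at fixed spike and accuracy, which is of order $p$ in our regime. Streaming bounds such as [10] restrict the memory used during training, which we leave unlimited.

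We show that two centered Gaussians already force a bound of order $p^2$, for any fixed advantage over chance. We then determine how this requirement collapses as the majority sample crosses the Baik–Ben Arous–Péché (BBP) threshold [11]. To our knowledge, the transition, its critical exponent $4/3$ and the exact tradeoff between size and error are new.

Several ingredients are borrowed. Bounding memorization through the weak dependence between training and test data is the approach of [7], and the passage from concentration to mutual information follows [12]. For a fixed number of spikes, the alignment of sample eigenvectors near the threshold was described in [13]. We need about $\sqrt p$ spikes and prove the required estimates here. The Gaussian side information in Appendix D comes from [14], [15]. The rate $0.906$ arises, through the same scalar optimization, in the work of Ordentlich and Polyanskiy on quantized matrix multiplication [16].

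Section II describes the model and the storage problem. Section III states the results and the optimal classifier, and Section IV evaluates the tradeoff. The main proofs are in the appendices.

*Notations.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\Phi$ for the standard normal distribution function. Logarithms are natural. The positive constants $c,C$ depend only on the fixed parameters of Assumptions 1 and 2, and $u\asymp v$ means $cv\le u\le Cv$ for large $p$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-K})$ for every $K$. We write $\mathrm{KL}(\nu)$ for the relative entropy of $\nu$ with respect to the uniform measure. The Donsker–Varadhan (DV) inequality is $\mathbb E_\nu h\le \mathrm{KL}(\nu)+\log\mathbb E_{\rm unif}\,e^h$.

## II. Trained classifiers of limited size

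### A. Binary classification model

Let $P_0,P_1$ be independent, uniformly distributed orthogonal projections of rank $r$ in $\mathbb R^p$. Fix $\theta>0$ and put $\sigma=1+\theta$. Class $i\in\{0,1\}$ has distribution
$$\mathcal N(0,\Sigma_i),\qquad \Sigma_i=I+\theta P_i .$$
Its $n_i$ training observations form the columns of $X_i$.

A learner computes a possibly randomized *model* $M$ from $(X_0,X_1)$. A test point $x$ is then assigned to class 1 with probability $f_M(x)$. The family of functions $f$ is arbitrary but fixed before training, and it may depend on $p,r,\theta,n_0,n_1$. The classifier has *size* $b$ if $M$ takes at most $e^b$ values, which corresponds to $b/\log 2$ bits.

For a fresh observation $x_i$ from class $i$, define
$$\epsilon_0=\mathbb Ef_M(x_0),\qquad \epsilon_1=1-\mathbb Ef_M(x_1),\qquad \mathrm{Adv}=1-\epsilon_0-\epsilon_1 .$$
Expectations include $P_0$ and $P_1$, so our lower bounds also hold in the worst case. For fixed priors $\pi_0,\pi_1>0$, the total error $\pi_0\epsilon_0+\pi_1\epsilon_1$ is at least $\min(\pi_0,\pi_1)(1-\mathrm{Adv})$. A classifier with vanishing advantage is therefore no better than a constant rule, which is the failure that [1] set out to remove.

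### B. The storage problem of the improved R-QDA

The rule of [1] compares two quadratic forms, with matrices $H_i=(I+\gamma_i\widehat\Sigma_i)^{-1}$. Suppose that the $n_i$ are proportional to $p$ and $r\sim\rho\sqrt p$. Then Assumptions 1–4 of [1] hold with probability tending to one.

By [1, Theorem 1], the difference of the two forms divided by $\sqrt p$ is asymptotically normal under class $i$, with mean $p^{-1/2}\operatorname{Tr}\Sigma_i(T_1-T_0)$. Here $T_i=(I+\tilde\gamma_i\Sigma_i)^{-1}$, where $\tilde\gamma_i$ has a positive limit that does not depend on $\rho$. Each $T_i$ is a multiple of $I$ minus a positive multiple of $P_i$, so the two means differ asymptotically by a positive constant times $\rho$. The limiting variances are at most $2\sigma^2$, because $\|H_1-H_0\|\le1$.

With the bias placed midway, R-QDA thus beats chance for every $\theta>0$, and its error is arbitrarily small for large $\rho$. It stores about $p^2$ numbers, although the two distributions have only $O(p^{3/2})$ parameters. We now ask whether this excess is avoidable.

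## III. Minimal size and design of the optimal classifier

Our asymptotic results use the following regime.

**Assumption 1** (Data scaling). $n_0\le n_1$, the ratio $n_1/p$ has a limit in $(0,\infty)$, and $n_0/n_1\to\ell\in(0,1]$.

**Assumption 2** (Covariance scaling). $\theta$ is fixed and $r/\sqrt p\to\rho\in(0,\infty)$.

The first result needs neither assumption. Let $v^{(i)}$ be the leading unit eigenvector of $X_iX_i^T$, and put $\omega_i=(\mathbb E\|P_iv^{(i)}\|^4)^{1/2}$.

**Theorem 1.** *For $p\ge3$, all $n_0,n_1,r,\theta$, and every learner,*
$$|\mathrm{Adv}|\le 15\,\theta\sigma\,(\omega_0+\omega_1)\sqrt{\frac{I(M;X_0,X_1)}{p-2}} .$$

**Proof.** See Appendix A.

The mutual information is at most the size. The alignment of the leading eigenvector therefore limits what every stored bit can contribute. This alignment depends on the gap to the BBP threshold,
$$g=1-\theta\sqrt{n_1/p},$$
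which is positive when the majority class is below the threshold. Define
$$b_*=\begin{cases}p^2g^4,& g\ge p^{-1/6},\\ p^{4/3},& |g|\le p^{-1/6},\\ p/g^2,& g\le -p^{-1/6}.\end{cases}$$

**Theorem 2.** *Under Assumptions 1 and 2, for large $p$ every learner satisfies*
$$|\mathrm{Adv}|\le C\sqrt{I(M;X_0,X_1)/b_*}.$$
*Conversely, if $\liminf b/b_*>0$, there are classifiers of size $b$ with $\liminf\mathrm{Adv}>0$. Thus the best advantage at size $b$ tends to zero if and only if $b=o(b_*)$.*

**Proof.** See Appendices B and C.

Near the threshold the error can be computed exactly. Put
$$c_\star=\max_{0<q<1}\frac{q^2}{\log\frac1{1-q}}\approx0.4073,\qquad \mathcal E(D)=\inf_t\,\{\pi_0\Phi(-t)+\pi_1\Phi(t-D)\}.$$
The maximum is attained at $q_\star\approx0.7153$.

**Theorem 3.** *Under Assumptions 1 and 2, suppose that $\ell<1$ and $g\log p\to0$. Let $\omega$ be the unique solution of*
$$\omega(\sigma\omega+2g)^2=4\sigma r/p,\qquad \sigma\omega+2g>0. \tag{1}$$
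*If $b\omega^2/p\to\beta\in(0,\infty)$, then the infimum of the total error over all classifiers of size $b$ converges to*
$$\mathcal E\big(\theta\sqrt{c_\star\beta}\big).$$
*The limit is attained by Algorithm 1 with $q=q_\star$.*

**Proof.** See Appendix C for attainment and Appendix D for the lower bound.

---

**Algorithm 1: Quantized eigenvector classifier.**

**Input:** the majority sample $X_1$, an integer $k$, a number $q\in(0,1)$ and a threshold $t$.

1. Before training, draw $k$ independent codebooks, each of $N=\lceil(1-q)^{-p/2}\rceil$ independent uniform unit vectors.
2. Compute the $k$ leading eigenvectors $v_j$ of $X_1X_1^T$. Store the index of the word $\hat v_j$ of codebook $j$ that maximizes $\hat v_j^Tv_j$.
3. With $\hat V=[\hat v_1,\dots,\hat v_k]$ and $\tau=\sqrt2\,\|\hat V^T\hat V\|_F$, choose class 1 when
$$T(x)=\big(\|\hat V^Tx\|^2-k(1+\theta r/p)\big)/\tau>t .$$

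---

The size is $k\log N$. We average over the codebooks in the analysis, and some fixed choice does at least as well as the average. For $q=q_\star$ each eigenvector costs about $0.906$ bits per coordinate. A larger budget is best spent on more eigenvectors at this same precision.

Below the threshold, the lower bound has two further consequences.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that $\lim g>0$.*

*(i) Every learner with $\liminf\mathrm{Adv}>0$ has $I(M;X_0,X_1\mid P_0,P_1)=\Omega(p^2)$.*

*(ii) Every learned rule $x^T(\alpha I+B)x>t$, with $B$ symmetric of rank at most $k=o(p/\log p)$, has $\mathrm{Adv}\to0$. This holds even if $\alpha,B,t$ are stored with infinite precision.*

**Proof.** (i) Theorem 2 gives $I(M;X_0,X_1)=\Omega(p^2)$. Conditioning on $(P_0,P_1)$ subtracts $I(M;P_0,P_1)$. Comparison with the standard Gaussian law gives
$$I(M;P_0,P_1)\le I(X_0,X_1;P_0,P_1)\le\tfrac12(n_0+n_1)\,r(\theta-\log\sigma)=O(p^{3/2}).$$

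(ii) Apart from constant rules, we may normalize $\|\alpha I+B\|=1$, so that $|\alpha|\le1$ and $\|B\|\le2$. Clip $t$ to $[-p^2,p^2]$. Round $\alpha$, $t$ and the nonzero eigenpairs of $B$ to precision $p^{-5}$. The rounded rule has size $O((k+1)p\log p)=o(p^2)$, and the quadratic form changes by $o_P(1)$.

Given the rule and $\Sigma_i$, the form is a weighted sum of independent $\chi^2_1$ variables, with one weight of modulus at least 1. It lies in any interval of length $u$ with probability $O(\sqrt u)$. Rounding therefore changes the advantage by $o(1)$, and Theorem 2 applies. ∎

**Remark.** Part (ii) covers every plug-in QDA rule whose covariance estimates have the true form, identity plus rank $r$. Below the threshold all such rules are at chance, while the rule of [1] can be 99% accurate. Theorem 2 also reveals a cost of rebalancing. If $\lim n_0/p<\theta^{-2}<\lim n_1/p$, discarding majority observations until the classes are balanced raises the necessary size from order $p$ to order $p^2$.

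## IV. Numerical evaluation

Take $\theta=\rho=1$, equal priors and $g=\lambda p^{-1/6}$. Then $\omega\sim yp^{-1/6}$, where $y(y+\lambda)^2=2$ and $y+\lambda>0$. An error of 10% requires $\beta\approx16.13$. The table evaluates the limit formula and is not a simulation.

| $\lambda$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| alignment $y$ | 2.84 | 2.00 | 1.26 | 0.696 | 0.359 |
| minimal size $b/p^{4/3}$ | 2.00 | 4.03 | 10.2 | 33.3 | 125 |
| eigenvectors $k/p^{1/3}$ | 3.19 | 6.42 | 16.2 | 53.1 | 199 |

Across the table the majority sample size changes by a vanishing fraction, while the minimal size changes by a factor of about 60.

## V. Conclusion

Under the assumptions of [1], the quadratic storage of R-QDA cannot in general be improved, except in the number of digits kept per entry. In our model, compression to $o(p^2)$ bits becomes possible exactly when the majority class reaches the BBP threshold. Two questions remain open. For a fixed gap $g\ne0$ we have determined the order of the minimal size but not its constant. Also, Algorithm 1 searches exponentially large codebooks, and we do not claim that $c_\star$ is attained in polynomial time.

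## Appendix A. Proof of Theorem 1

Fix one class and drop its index. Write $XX^T=O\Lambda O^T$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and with $O$ chosen uniformly among the eigenbases. Put $Q=O^TPO$, so that $Q_{jj}=\|Pv_j\|^2$.

**Lemma 1.**

*(i) $O$ is uniform and independent of $(\Lambda,Q)$. Given $\Lambda$, the matrix $Q$ is independent of $(O,M)$.*

*(ii) Given $\Lambda$, the law of $Q$ is invariant under conjugation by diagonal sign matrices.*

*(iii) For nondecreasing $\phi$, $\mathbb E[\phi(Q_{jj})\mid\Lambda]$ is nonincreasing in $j$.*

**Proof.** Consider the reference law under which $X$ is standard Gaussian and independent of $P$. Under it, $O$ is uniform and independent of $\Lambda$, and $Q$ is uniform and independent of $(O,\Lambda,M)$. The true law has density
$$\sigma^{-nr/2}\exp\Big(\frac{\theta}{2\sigma}\sum_j\lambda_jQ_{jj}\Big)$$
with respect to the reference law. This gives (i) and (ii).

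For $i<j$, exchanging coordinates $i$ and $j$ of $Q$ lowers the exponent by $\frac\theta{2\sigma}(\lambda_i-\lambda_j)(Q_{ii}-Q_{jj})$. The product of this quantity with $\phi(Q_{ii})-\phi(Q_{jj})$ is nonnegative. Symmetrizing the integral of $\phi(Q_{ii})-\phi(Q_{jj})$ under the exchange proves (iii). ∎

A test point can be written as $x=Oy$ with $y=\zeta+s$. Here $\zeta\sim\mathcal N(0,I)$ is independent of everything else, and $s\sim\mathcal N(0,\theta Q)$ given $(Q,\Lambda,O,M)$. Fix $\Lambda$ and a function $f$ with values in $[0,1]$, and put $h(O)=\mathbb E_y f(Oy)$. We show that $h$ has a small Lipschitz constant.

Condition also on the numbers $a_j=|s_j|$. By Lemma 1(ii) the signs of the $s_j$ are independent and uniform. Hence $y$ has a product density proportional to $e^{-\|y\|^2/2}\prod_j\cosh(a_jy_j)$. For a skew-symmetric $B$, a change of variables gives
$$\frac{d}{du}\Big|_{u=0}\mathbb Ef(Oe^{uB}y)=-\mathbb E[f(Oy)U],\qquad U=\sum_{i<j}B_{ij}(t_iy_j-t_jy_i),$$
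where $t_j=a_j\tanh(a_jy_j)$.

The $(i,j)$ term depends only on $y_i,y_j$ and is odd in each. The terms are therefore centered and orthogonal. Since $t_jy_j\ge0$ and $|t_j|\le a_j^2|y_j|$,
$$\mathbb E(t_iy_j-t_jy_i)^2\le(a_i^4+a_j^4)(1+a_i^2)(1+a_j^2).$$

Now average over $a$. Given $Q$, we have $s_j\sim\mathcal N(0,\theta Q_{jj})$, and the eighth standard Gaussian moment is 105. Hölder's inequality with exponents $2,4,4$ bounds the mean of the right side by $105\,\theta^2\sigma^2(Q_{ii}^2+Q_{jj}^2)$. By Lemma 1(iii),
$$\mathbb E[U^2\mid\Lambda]\le105\,\theta^2\sigma^2\,\mathbb E[Q_{11}^2\mid\Lambda]\,\|B\|_F^2 .$$
Since $U$ is centered, $f$ may be replaced by $f-\frac12$. Thus $h$ is $L$-Lipschitz on $SO(p)$ for the Frobenius geodesic distance, with $L^2=\frac{105}4\theta^2\sigma^2\mathbb E[Q_{11}^2\mid\Lambda]$.

Every such function satisfies $\mathbb Ee^{u(h-\mathbb Eh)}\le e^{2u^2L^2/(p-2)}$ for all real $u$ [17, Ch. 5]. The same bound holds on the full orthogonal group, because $h$ is unchanged when a column of $O$ changes sign. The DV inequality then gives
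$$|\mathbb E_\nu h-\mathbb Eh|\le L\sqrt{8\,\mathrm{KL}(\nu)/(p-2)} .$$

The uniform average of $h$ is $\mathbb Ef(\tilde x)$, where $\tilde x$ is an independent, spherically symmetric vector with $\|\tilde x\|^2\sim\chi^2_{p-r}+\sigma\chi^2_r$. Take $f=f_M$, and let $\nu$ be the law of $O$ given $(M,\Lambda)$. Then $\mathbb E\,\mathrm{KL}(\nu)=I(O;M\mid\Lambda)\le I(M;X_0,X_1)$. Lemma 1(i), Cauchy–Schwarz and $\sqrt{210}<15$ give
$$|\mathbb Ef_M(x_i)-\mathbb Ef_M(\tilde x)|\le15\,\theta\sigma\,\omega_i\sqrt{I(M;X_0,X_1)/(p-2)}. \tag{2}$$
The law of $\tilde x$ is the same for both classes, so the theorem follows. ∎

## Appendix B. Alignment of the sample eigenvectors

We continue with one class, with $n$ observations and with $g$ and $b_*$ defined from $n$. Put $p'=p-r$ and
$$\psi(u)=\frac nu+\frac{p'}{1-u}+\frac{r\sigma}{1-\sigma u},\qquad 0<u<1/\sigma .$$
Let $m_*$ be its minimizer, and define
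$$z_*=\psi(m_*),\qquad w=\frac1\sigma-m_*,\qquad\omega_*=\frac r{\sigma w^2z_*}.$$

**Lemma 2.**

*(a) $p/\omega_*^2\asymp b_*$ and $\omega_*\ge(\sigma-o(1))\,r/p$. If $g\to0$, then $\omega_*/\omega\to1$.*

*(b) $\mathbb EQ_{11}^2\le C\omega_*^2$. If $g\log p\to0$, then $\max_jQ_{jj}\le(1+o_P(1))\,\omega_*$.*

*(c) For every $\delta>0$ there is $\alpha>0$ such that, whenever $1\le k\le\max(1,\alpha\omega_*^{-2})$,*
$$\liminf\frac1{k\omega_*}\mathbb E\sum_{j\le k}Q_{jj}\ge1-\delta .$$
*If $g\to0$, this holds for every sequence $k=O(\omega_*^{-2})$.*

### A. Proof of (a)

We have $p'\le z_*\le\psi(1/(2\sigma))$. Hence $z_*\asymp p$ and $m_*\ge n/z_*\ge c$. Put $m_0=\sqrt n/(\sqrt n+\sqrt{p'})$ and
$$d=\frac1\sigma-m_0=a_p\big(g+O(p^{-1/2})\big),\qquad a_p=\frac{\sqrt p}{\sigma(\sqrt n+\sqrt{p'})}\asymp1 .$$
The equation $\psi'(m_*)=0$ factors as
$$\frac r{w^2}=h_p(w-d),\qquad h_p=\Big(\frac{\sqrt n}{m_*}+\frac{\sqrt{p'}}{1-m_*}\Big)\frac{\sqrt n+\sqrt{p'}}{m_*(1-m_*)}\asymp p .$$
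It follows that
$$\omega_*\asymp p^{-1/2}w^{-2}\asymp w-d. \tag{3}$$
In the three ranges of $g$, this gives respectively $w\asymp g$, $w\asymp p^{-1/6}$ and $w-d\asymp|g|$. Thus $p/\omega_*^2\asymp b_*$. In all cases $cp^{-1/4}\le w\le C(|g|+p^{-1/6})$.

Differentiating $u\psi(u)$ at $m_*$ gives $z_*=p'/(1-m_*)^2+r/(\sigma w^2)$. Therefore
$$\frac{\omega_*}{1-\omega_*}=\frac r{p'}R(m_*),\qquad R(u)=\frac{\sigma(1-u)^2}{(1-\sigma u)^2}. \tag{4}$$
The function $R$ increases on $u<1/\sigma$ and $R(0)=\sigma$. This proves the lower bound on $\omega_*$.

If $g\to0$, then $w\to0$, $z_*/p\to\sigma^2/\theta^2$, $h_p/p\to2\sigma^4/\theta^3$ and $a_p\to\theta/\sigma^2$. Also $p^{-1/2}=o(\omega_*)$. Hence
$$w=d+\frac{\sigma z_*\omega_*}{h_p}=\frac{a_p}2(2g+\sigma\tilde\omega)\quad\text{for some }\tilde\omega\sim\omega_* .$$
The definition of $\omega_*$ now gives $\tilde\omega(\sigma\tilde\omega+2g)^2\sim4\sigma r/p$. The squared factor is increasing where $\sigma\tilde\omega+2g>0$, so comparison with (1) gives $\tilde\omega\sim\omega$. ∎

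### B. The largest eigenvalue

We may take $P=\operatorname{diag}(I_r,0)$. Then $X^TX=\sum_j\sigma_j\zeta_j\zeta_j^T$ with independent $\zeta_j\sim\mathcal N(0,I_n)$, where $\sigma_j=\sigma$ for $j\le r$ and $\sigma_j=1$ otherwise. Put $\bar\lambda=(\mathbb E\sqrt{\lambda_1})^2\asymp p$ and $\kappa_0=\sqrt p\log p$. Gaussian concentration of $\sqrt{\lambda_1}$ gives
$$\|\lambda_1-\bar\lambda\|_{L^2}\le C\sqrt p,\qquad|\lambda_1-\bar\lambda|\le\kappa_0\ \text{ w.o.p.} \tag{5}$$

*Upper bound.* We use the standard comparison argument [18]. Let $u$ range over the unit sphere of $\mathbb R^n$, and let $t=\Sigma^{1/2}v$ with $\|v\|=1$. For independent standard Gaussian $Z,\gamma,h,h'$, consider the processes
$$t^TZu+\|t\|\gamma\qquad\text{and}\qquad\|t\|h^Tu+h'^Tt.$$
They have equal variances. The covariance of the first exceeds that of the second by $(\|t\|\|t'\|-t^Tt')(1-u^Tu')\ge0$. The inequalities of Jensen and Slepian give
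$$\mathbb E\sqrt{\lambda_1}\le\max_{0\le q\le1}\Big\{\sqrt{n(1+\theta q)}+\sqrt{p'(1-q)}+\sqrt{r\sigma q}\Big\}+C .$$
For every $m\in(0,1/\sigma)$ we have $m(1+\theta q)+(1-m)(1-q)+(1-\sigma m)q=1$. By Cauchy–Schwarz the maximum is at most $\sqrt{\psi(m)}$. Thus
$$\bar\lambda\le z_*+C\sqrt p. \tag{6}$$

*A resolvent inequality.* Let $\kappa$ and $z$ satisfy
$$\kappa\ge\kappa_0,\qquad\bar\lambda+2\kappa\le z\le Cp,\qquad\kappa/z<\sigma w. \tag{7}$$
The event $\mathcal A=\{\lambda_1\le z-\kappa\}$ holds w.o.p. Put $G=(zI-X^TX)^{-1}$ and $m=\operatorname{Tr}G$. Define $G_j$ and $\mathcal A_j\supset\mathcal A$ in the same way with row $j$ deleted, and put $m_j=\zeta_j^TG_j\zeta_j$. On $\mathcal A$, the Sherman–Morrison formula gives
$$\frac{\sigma_jm_j}{1-\sigma_jm_j}=(XGX^T)_{jj}\le\frac{z-\kappa}\kappa,\qquad\sum_j(XGX^T)_{jj}=zm-n .$$
In particular $\sigma_jm_j\le1-\kappa/z$.

Let $\varphi(u)=u/(1-u)$ for $u\le1-\kappa/z$, continued by its tangent line. This function is convex and increasing. Interlacing gives $\operatorname{Tr}G_j\ge m-1/\kappa$ on $\mathcal A$. Jensen's inequality in $\zeta_j$ therefore yields
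$$\mathbb E[1_{\mathcal A_j}\varphi(\sigma_jm_j)]\ge\mathbb E[1_{\mathcal A}\varphi(\sigma_j(m-1/\kappa))].$$
By Cauchy–Schwarz, the event $\mathcal A_j\setminus\mathcal A$ contributes $O(p^{-2})$ to the left side. Put $F(u)=n+\sum_j\varphi(\sigma_ju)-z_*u$ and sum over $j$. We obtain
$$\mathbb E[1_{\mathcal A}F(m-1/\kappa)]\le(z-z_*)\,\mathbb E[1_{\mathcal A}m]+z_*/\kappa+1. \tag{8}$$

The function $F$ is convex. By (7), it equals $u(\psi(u)-z_*)$ near $m_*$. Hence $F(m_*)=F'(m_*)=0$ and $F\ge0$.

We also have $c\le\mathbb E[1_{\mathcal A}m]\le2$. The lower bound follows from $m\ge n/z$. The upper bound follows from $\mathbb E[1_{\mathcal A_p}\operatorname{Tr}G_p]=\mathbb E[1_{\mathcal A_p}m_p]\le1+o(1)$.

*Lower bound.* Taking $\kappa=\kappa_0$ and $z=\bar\lambda+2\kappa_0$ in (8) gives
$$\bar\lambda\ge z_*-3\kappa_0. \tag{9}$$

### C. Proof of (b)

We first show that
$$\bar\lambda\ge z_*-Cr/w. \tag{10}$$
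If $w\le1/\log p$, this follows from (9). Otherwise (3) gives $d\ge w/2$, and so
$$z_*\le\psi(m_0)\le(\sqrt n+\sqrt{p'})^2+2r/w.$$
The largest eigenvalue of the white Wishart matrix formed by the last $p'$ rows is $(\sqrt n+\sqrt{p'})^2+O_P(p^{1/3})$ [19], and $\lambda_1$ dominates it. Together with (5), this proves (10).

Fix $\eta\in(0,\frac12]$. Replace $\sigma$ by $\sigma'=\sigma/(1-\sigma\eta w)\le2\sigma$, keeping the same $\zeta_j$. Denote the new versions of $\lambda_1,\bar\lambda$ by $\lambda_1',\bar\lambda'$. Evaluating the new $\psi$ at $m_*$ in the proof of (6) gives
$$\bar\lambda'\le z_*+\frac{\eta r}{(1-\eta)w}+C\sqrt p .$$
Testing the new matrix on the leading eigenvector of $X^TX$ gives $\lambda_1'\ge\lambda_1+(\sigma'/\sigma-1)\lambda_1Q_{11}$. Therefore
$$Q_{11}\le\frac{\lambda_1'-\lambda_1}{\sigma\eta w\lambda_1}.$$

Take $\eta=\frac12$. By (5) and (10), the nonnegative numerator has $L^2$ norm at most $Cr/w$. Since $\lambda_1\ge cp$ w.o.p. and $Q_{11}\le1$, we get $\mathbb EQ_{11}^2\le C\omega_*^2$.

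If $g\log p\to0$, then $\kappa_0=o(r/w)$. In this case (5) and (9) give $Q_{11}\le((1-\eta)^{-1}+o(1))\,\omega_*$ w.o.p. By Lemma 1(iii) and a union bound, the same holds for $\max_jQ_{jj}$. As $\eta$ is arbitrary, (b) follows. ∎

### D. Proof of (c)

Fix a small $\delta>0$, and take
$$\kappa=\eta(pw^2+r/w),\qquad z=z_*+3\kappa .$$
Then $\kappa\ge c\eta p^{2/3}$ and $\kappa/z\le C\eta w$. Hence (7) holds for small fixed $\eta$, and the right side of (8) is at most $C\kappa$.

On $[m_*-w,m_*]$ we have $F''\ge c(p+r/w^3)$. Thus $F(u)\ge c\delta^2\kappa/\eta$ for $u\le m_*-\delta w$. Choose $\eta$ to be a small multiple of $\delta^3$. By Markov's inequality,
$$m\ge m_*-\delta w\quad\text{with probability at least }1-\delta. \tag{11}$$

Apply the Hanson–Wright inequality to $\zeta_j$. W.o.p., for all $j$ and $l=1,2$,
$$|\zeta_j^TG_j^l\zeta_j-\operatorname{Tr}G_j^l|\le(\log p)^2\big(\kappa^{-l}\operatorname{Tr}G_j^l\big)^{1/2}.$$
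Interlacing gives $|\operatorname{Tr}G_j^l-\operatorname{Tr}G^l|\le\kappa^{-l}$. For $l=1$, the bound $m_j\le1$ forces $\operatorname{Tr}G_j\le2$, and we have $\kappa w^2\ge c\eta p^{1/4}$. For $l=2$, we have $\kappa^2\operatorname{Tr}G_j^2\ge\kappa^2n/z^2\ge c\eta^2p^{1/3}$. Consequently, uniformly in $j$,
$$m_j=m+o(w),\qquad\zeta_j^TG_j^2\zeta_j=(1+o(1))\operatorname{Tr}G^2 .$$

Let $W=XG^2X^T$. Its diagonal entries are $W_{jj}=\sigma_j\zeta_j^TG_j^2\zeta_j/(1-\sigma_jm_j)^2$. When (11) holds and $j\le r<l$,
$$W_{jj}/W_{ll}=(1+o(1))R(m_j)\ge(1-o(1))(1+2\delta)^{-2}R(m_*).$$
By (4), with probability at least $1-\delta-o(1)$,
$$\operatorname{Tr}(PW)/\operatorname{Tr}W\ge(1-5\delta)\,\omega_*. \tag{12}$$

The left side of (12) equals $\sum_j\mu_jQ_{jj}$, where the weights $\mu_j\propto\lambda_j/(z-\lambda_j)^2$ sum to one and depend only on $\Lambda$. Since $\kappa\omega_*\ge c\eta\sqrt p$, on $\mathcal A$ we have
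$$\max_j\mu_j\le\frac z{\kappa^2\operatorname{Tr}W}\le\frac{C\omega_*^2}{\eta^2\operatorname{Tr}W}.$$

In all cases $\operatorname{Tr}W\ge\operatorname{Tr}(XX^T)/z^2\ge c$ w.o.p. If $g\to0$, then $z/p$ tends to the right edge of the limiting Marchenko–Pastur law of the $\lambda_j/p$. That density vanishes like a square root at the edge, so $\operatorname{Tr}W\to\infty$ in probability by Fatou's lemma.

For each $k$ in the statement, it follows that $\max_j\mu_j\le1/k$ with probability tending to one. On this event, which depends only on $\Lambda$, Lemma 1(iii) gives
$$\sum_j\mu_j\,\mathbb E[Q_{jj}\mid\Lambda]\le\frac1k\sum_{j\le k}\mathbb E[Q_{jj}\mid\Lambda].$$
Taking expectations and using (12) proves (c), with $6\delta$ in place of $\delta$. ∎

## Appendix C. Proof of Theorem 2 and of attainment in Theorem 3

From now on $Q$ and $\omega_*$ refer to the majority class. The function $b_*$ is nondecreasing in $g$, and the minority gap is at least the majority gap. Lemma 2 therefore gives $\omega_0+\omega_1\le C\sqrt{p/b_*}$. With Theorem 1, this proves the inequality of Theorem 2. It remains to analyze Algorithm 1.

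### A. Distribution of the score

Write $\hat v_j=\alpha_jv_j+(1-\alpha_j^2)^{1/2}u_j$. Given the data, the variables $\alpha_j,u_j$ are all independent. Each $u_j$ is a uniform unit vector orthogonal to $v_j$, and the law of $\alpha_j$ does not depend on the data.

A spherical cap $\{u:u^Tv\ge\sqrt y\}$ has measure $(1-y)^{p/2+o(p)}$, so $\alpha_j^2\to q$ in probability. Consequently there is a deterministic sequence $q_p\to q$ such that
$$\mathbb E[\hat v_j\hat v_j^T\mid v_1,\dots,v_k,P_1]=q_p\,v_jv_j^T+(1-q_p)I/p. \tag{13}$$
This implies $\mathbb E(\hat v_i^T\hat v_j)^2\le C/p$ for $i\ne j$. Hence
$$\tau^2\ge2k,\qquad\mathbb E\tau^2\le2k+Ck^2/p. \tag{14}$$
Representing the $u_j$ as normalized projections of Gaussian vectors also shows that $\|\hat V\|=O_P(1)$ for $k\le p$.

**Lemma 3.** *Suppose that $\omega_*\to0$, $k\le p$, and $k\omega_*^2$ has a positive finite limit. Put*
$$\Delta=\frac{\theta q}\tau\sum_{j\le k}\Big(Q_{jj}-\frac rp\Big).$$
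*Then $\epsilon_0=\Phi(-t)+o(1)$ and $\epsilon_1=\mathbb E\Phi(t-\Delta)+o(1)$.*

**Proof.** Let $\Gamma=\hat V^T\hat V$ and $\Gamma_i=\hat V^TP_i\hat V$. Given everything except the test point, $\|\hat V^Tx_i\|^2$ is distributed as $\gamma^T(\Gamma+\theta\Gamma_i)\gamma$ with $\gamma\sim\mathcal N(0,I_k)$. By (13) and Lemmas 1(iii) and 2(b),
$$\|\Gamma_i\|_F^2\le\|\Gamma\|\operatorname{Tr}\Gamma_i=O_P(k\omega_*)=o_P(k).$$
Therefore
$$T(x_i)=\frac{\gamma^T\Gamma\gamma-k}\tau+\frac\theta\tau\Big(\operatorname{Tr}\Gamma_i-\frac{kr}p\Big)+o_P(1).$$
The first term is conditionally asymptotically standard normal, because $\|\Gamma\|/\tau\to0$.

For $i=0$, the projection $P_0$ is independent of $\hat V$. The second term is then centered with variance $O(r/p^2)$.

For $i=1$, the variables $\hat v_j^TP_1\hat v_j\in[0,1]$ are conditionally independent. By (13) their means are $r/p+q_p(Q_{jj}-r/p)$. Their variances are at most their means, which sum to $o_P(k)$. Since $\Delta$ is bounded in $L^2$, the second term equals $\Delta+o_P(1)$. ∎

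### B. Positive advantage at size proportional to $b_*$

By passing to subsequences, it suffices to treat two cases.

*Case 1: $\omega_*\to0$.* Take $q=\frac12$, $t=0$ and $k=\lfloor\alpha/\omega_*^2\rfloor$. For small fixed $\alpha$, the size is at most $b$ and $k/p\le C\alpha\le1$. Let $\Delta'=\Delta\tau/\sqrt{2k}$. Lemma 2 with $\delta=\theta/(2\sigma)$ gives
$$\mathbb E\Delta'\ge c\sqrt\alpha,\qquad\mathbb E\Delta'^2\le C\alpha .$$
By (14), $\mathbb E(1-\sqrt{2k}/\tau)^2\le C\alpha$. Cauchy–Schwarz then gives $\mathbb E\Delta\ge c\sqrt\alpha-C\alpha$. Since $\Phi(y)\ge\frac12+y/\sqrt{2\pi}-y^2$, Lemma 3 yields $\liminf\mathrm{Adv}\ge c\sqrt\alpha-C\alpha$. This is positive for small $\alpha$.

*Case 2: $\omega_*$ is bounded below.* Take $k=1$, and take $q$ small enough that the size is at most $b$. Choose class 1 when $(\hat v_1^Tx)^2>1$. Under class $i$, the probability of this choice is a function of $\hat v_1^TP_i\hat v_1\in[0,1]$ whose derivative lies between two positive constants. The mean of the argument is $r/p\to0$ for $i=0$. For $i=1$ it is at least $q\omega_*/2$ for large $p$, by (13) and Lemma 2(c). This completes the proof of Theorem 2. ∎

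### C. Attainment in Theorem 3

Take $q=q_\star$ and $k=\lfloor b/\log N\rfloor$. Then $k\omega^2\to2\beta/\log\frac1{1-q}$. Since $\omega\sqrt p\to\infty$, we have $k=o(p)$ and $r/p=o(\omega)$. By (14), $\tau^2/(2k)\to1$ in probability.

By Lemma 2, the variable $(k\omega)^{-1}\sum_{j\le k}Q_{jj}$ is bounded in $L^2$, is at most $1+o_P(1)$, and has mean at least $1-o(1)$. It therefore converges to 1 in probability. Hence $\Delta\to\theta\sqrt{c_\star\beta}$. Lemma 3 with the optimal $t$ gives the stated error. ∎

## Appendix D. The lower bound in Theorem 3

The constant $c_\star$ enters through the following inequality.

**Lemma 4.** *Let $\Pi$ be a uniform projection of rank $K$, where $1\le K=o(p)$.*

*(i) For symmetric $B\prec\frac p2I$, we have $\mathbb Ee^{\langle B,\Pi\rangle}\le\det(I-2B/p)^{-K/2}$.*

*(ii) Uniformly over laws $\nu$ on the projections of rank $K$,*
$$\Big\|\mathbb E_\nu\Pi-\frac KpI\Big\|_F^2\le(2c_\star+o(1))\frac{\mathrm{KL}(\nu)}p .$$

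**Proof.** (i) Realize $\Pi$ as the projection on the column span of a standard Gaussian $p\times K$ matrix $Z$. Then $\mathbb E[ZZ^T\mid\Pi]=p\Pi$, and Jensen's inequality gives the claim.

(ii) Assume that $\mathrm{KL}(\nu)<\infty$. Rotate so that $\mathbb E_\nu\Pi=\operatorname{diag}(q_j)$, where necessarily $0<q_j<1$. Put $\varepsilon=\sqrt{K/p}$.

Apply the DV inequality and (i) with $B=\frac p2\operatorname{diag}(1-\varepsilon^2/q_j)$. With $y_j=q_j/\varepsilon^2$, this gives
$$\mathrm{KL}(\nu)\ge\frac K2\sum_j(y_j-1-\log y_j)\ge\frac p4\sum_j\frac{(q_j-\varepsilon^2)^2}{\max(\varepsilon^2,q_j)} .$$
The indices with $q_j\le\varepsilon$ thus contribute at most $4\varepsilon\,\mathrm{KL}(\nu)/p$ to the squared norm.

Let $J=\{j:q_j>\varepsilon\}$, so that $|J|\le\varepsilon p$. Under the uniform law, $\det(I-\Pi_{JJ})$ has Wilks' distribution [20, Ch. 8]. It is a product of independent $\mathrm{Beta}(u_j,K/2)$ variables, with $u_j=(p-K-j+1)/2$ for $1\le j\le|J|$.

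Take $\lambda=\frac p2(1-4\varepsilon)$, so that $u_j-\lambda\ge\varepsilon p\ge2$. The digamma function is concave and lies between $\log(y-1)$ and $\log y$. The moment of order $-\lambda$ of each factor therefore satisfies
$$\frac{\Gamma(u_j-\lambda)\,\Gamma(u_j+K/2)}{\Gamma(u_j)\,\Gamma(u_j-\lambda+K/2)}\le\Big(\frac{u_j}{u_j-\lambda-1}\Big)^{K/2}\le\varepsilon^{-K/2}.$$

Put $H=\sum_{j\in J}\log\frac1{1-q_j}$, and note that $H\ge\varepsilon|J|$. Convexity of $-\log\det$ and the DV inequality give
$$\lambda H\le\mathrm{KL}(\nu)+\tfrac12|J|K\log\tfrac1\varepsilon\le\mathrm{KL}(\nu)+\tfrac12pH\varepsilon\log\tfrac1\varepsilon .$$
Hence $H\le(2+o(1))\mathrm{KL}(\nu)/p$. Finally, $\sum_{j\in J}(q_j-\varepsilon^2)^2\le\sum_{j\in J}q_j^2\le c_\star H$. ∎

Now consider any sequence of classifiers of size $b$. The hypotheses of Theorem 3 and Lemma 2(a) imply $\omega\log p\to0$, $p=o(b)$ and $b=o(p^2)$.

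### A. The minority class

The minority gap tends to $1-\sqrt\ell>0$, so $\omega_0^2=O(1/p)$. By (2), $\epsilon_0=\mathbb Ef_M(\tilde x)+o(1)$.

The law of $\tilde x$ is within $o(1)$ in total variation of
$$\mathcal N_0=\mathcal N\big(0,(1+\theta r/p)I\big).$$
Indeed, both laws are spherically symmetric. Under both, $(\|x\|^2-p-\theta r)/\sqrt{2p}$ converges to a standard normal in total variation, by the local limit theorem for chi-square variables.

### B. Conditioning in the majority class

By Lemma 1, the joint law of $(M,x_1)$ is unchanged if we write $x_1=\zeta+OEs$. Here $E$ is an independent diagonal matrix of uniform signs, and $s\sim\mathcal N(0,\theta Q)$.

Fix $\delta>0$ and put
$$K=\Big\lfloor\frac r{(1+\delta)\omega}\Big\rfloor=o(p),\qquad a=\frac{\theta r}K\sim(1+\delta)\theta\omega,\qquad A=\theta\operatorname{diag}(Q_{jj}).$$
By Lemma 2(b), $A\preceq aI$ with probability tending to one. Condition on such a pair $(\Lambda,Q)$. All estimates below are uniform in this pair. The matrix $O$ remains uniform, and $(O,M)$ is independent of $(E,s,\zeta)$.

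Since $\operatorname{Tr}A=aK$, the matrix $A/a$ is a convex combination of diagonal projections of rank $K$. Write $A_O=OAO^T$. For every law $\nu$ of $O$, Lemma 4(ii), convexity and data processing give
$$\Big\|\mathbb E_\nu A_O-\frac{\theta r}pI\Big\|_F^2\le(2c_\star+o(1))\frac{a^2\,\mathrm{KL}(\nu)}p. \tag{15}$$

### C. Side information

Let $Y=\sqrt t\,A_O+Z$, where $Z$ is standard Gaussian in the Euclidean space of symmetric matrices. Let $\nu$ be the law of $O$ given $(M,Y)$, and let $\mathcal C_t$ be the covariance operator of $A_O$ under $\nu$. We use the Gaussian channel identity (see [14], [15])
$$\frac d{dt}\mathbb E\operatorname{Tr}\mathcal C_t=-\mathbb E\|\mathcal C_t\|_F^2 .$$
Since $\operatorname{Tr}\mathcal C_0\le\|A\|_F^2\le a\theta r$, some $t\le\sqrt p$ satisfies $\mathbb E\|\mathcal C_t\|_F^2=O(a)\to0$. Fix this $t$. For large $p$ we have $t\|A\|_F^2\le p$.

It follows that $\mathbb E\,\mathrm{KL}(\nu)=I(O;M,Y)\le b+p$. By (15), $\|\mathbb E_\nu A_O\|_F=O_P(1)$. For independent $O,O'\sim\nu$, put $S=\langle A_O,A_{O'}\rangle\ge0$. Then
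$$\operatorname{Var}S\le\|\mathcal C_t\|_F^2+2\|\mathcal C_t\|_F\|\mathbb E_\nu A_O\|_F^2=o_P(1).$$

The density of $\nu$ with respect to the uniform law is
$$\frac{\mathbb P(M\mid O)\exp\big(\sqrt t\langle A_O,Y\rangle-t\|A\|_F^2/2\big)}{\varrho(M,Y)},$$
where $\varrho$ is the density of $(M,Y)$ with respect to counting measure times the standard Gaussian law. At the true $O$, the exponent is at most $p$ with probability tending to one. Since $M$ takes at most $e^b$ values, $\mathbb P(\varrho(M,Y)<e^{-b-p})\le e^{-p}$.

Given $(M,Y)$, the true $O$ has law $\nu$. The set on which the density is at most $e^{b+2p}$ therefore has $\nu$-measure $1-o_P(1)$. Let $\nu'$ be $\nu$ conditioned on this set. With probability tending to one over $(M,Y)$, the following hold:

1. $\nu'$ is within $o(1)$ of $\nu$ in total variation.
2. The density of $\nu'$ is at most $e^{b+3p}$.
3. Under $\nu'\otimes\nu'$, the variable $S$ is within $o(1)$ of a constant with probability $1-o(1)$.

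Fix such a pair $(M,Y)$, and put $\bar A=\mathbb E_{\nu'}A_O$.

Take $\lambda=p/(4a^2)$. For each fixed $O'$, apply Lemma 4(i) with $B=\lambda aA_{O'}\preceq\frac p4I$. By convexity and property 2,
$$\mathbb E_{O\sim\nu'}e^S\le\big(e^{b+3p}\,\mathbb E_{\rm unif}e^{\lambda S}\big)^{1/\lambda}\le\exp\Big(\frac{4a^2(b+3p)}p+\frac{2\theta^2r^2}p\Big)=O(1).$$
The mean of $S$ under $\nu'\otimes\nu'$ is $\|\bar A\|_F^2$. Property 3 and uniform integrability therefore give
$$\mathbb E_{\nu'\otimes\nu'}\,e^{(1/2+o(1))S}=e^{\|\bar A\|_F^2/2}+o(1). \tag{16}$$

### D. The test point is conditionally Gaussian

Let $\mathcal G=\{\max_js_j^2\le h\}$ with $h=4a\log p\to0$. Then $\mathbb P(\mathcal G^c)\le2/p$. For $u=OEs$ with $O\sim\nu'$, define
$$L(x)=\mathbb E\big[1_{\mathcal G}\,e^{u^Tx-\|u\|^2/2}\big].$$
Up to $o(1)$ in $L^1$, this is the conditional density of $x_1$ with respect to $\mathcal N(0,I)$. Let $\bar L$ be the corresponding density of $\mathcal N(0,I+\bar A)$. We show that $\int(L-\bar L)^2\to0$, where integrals are against $\mathcal N(0,I)$.

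With primes denoting independent copies, $\int L^2=\mathbb E[1_{\mathcal G}1_{\mathcal G'}e^{u^Tu'}]$. Put $H=O^TO'$ and $N=\operatorname{diag}(s)H\operatorname{diag}(s')$. Then $u^Tu'$ is the bilinear form of $N$ in the two sign vectors, and $\|N\|\le h$ on $\mathcal G\cap\mathcal G'$.

Since $\cosh y\le e^{y^2/2}$, replacing each sign vector in turn by a Gaussian vector can only increase the expectation. Hence
$$\mathbb E_{E,E'}e^{u^Tu'}\le\det(I-N^TN)^{-1/2}\le\exp\Big(\frac1{2(1-h^2)}\sum_{i,j}s_i^2H_{ij}^2s_j'^2\Big).$$

For diagonal $D\succeq0$ with $\theta\|D\|<1$, the Gaussian determinant formula gives
$$\mathbb Ee^{s^TDs/2}\le\exp\Big(\frac{\operatorname{Tr}DA}{2(1-\theta\|D\|)}\Big).$$
Apply this first to $s$, where $\|D\|\le2h$ on $\mathcal G'$, and then to $s'$, where $\|D\|\le2a$. Since $\sum_{i,j}A_{ii}H_{ij}^2A_{jj}=S$, equation (16) gives
$$\int L^2\le e^{\|\bar A\|_F^2/2}+o(1).$$

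Next, $0\preceq\bar A\preceq aI$ and $\|\bar A\|_F=O(1)$. Thus
$$\int\bar L^2=\det(I-\bar A^2)^{-1/2}=e^{\|\bar A\|_F^2/2}+o(1).$$

Finally, $\int L\bar L=\mathbb E[1_{\mathcal G}e^{u^T\bar Au/2}]$. By Cauchy–Schwarz, $\mathbb E[s_j^2\mid\mathcal G]\ge(1-o(1))A_{jj}$ uniformly in $j$. Averaging over the signs and over $O$ gives $\mathbb E[u^T\bar Au\mid\mathcal G]\ge(1-o(1))\|\bar A\|_F^2$. By Jensen's inequality,
$$\int L\bar L\ge e^{\|\bar A\|_F^2/2}-o(1).$$

These three estimates give $\int(L-\bar L)^2\to0$. Given $(\Lambda,Q,M,Y)$, the law of $x_1$ is therefore within $o(1)$ of $\mathcal N(0,I+\bar A)$ in total variation.

### E. Conclusion of the proof

Conditionally, and up to errors $o(1)$, the fixed function $f_M$ is a test between $\mathcal N_0$ and $\mathcal N(0,I+\bar A)$. Put
$$B=\frac{\bar A-(\theta r/p)I}{1+\theta r/p},\qquad D_p^2=\tfrac12\|B\|_F^2 .$$
Then $\|B\|\to0$. Property 2 gives $\mathrm{KL}(\nu')\le b+3p$, so (15) yields
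$$D_p^2\le(1+\delta)^2\theta^2c_\star\beta+o(1).$$

In an eigenbasis of $B$, the log-likelihood ratio is a constant plus a sum of independent $\chi_1^2$ variables with uniformly small weights. By Lyapunov's theorem it is asymptotically $\mathcal N(\mp D_p^2/2,D_p^2)$ under the two hypotheses. The Neyman–Pearson lemma shows that the conditional total error is at least $\mathcal E(D_p)-o(1)$.

The function $\mathcal E$ is continuous and nonincreasing. Averaging over the conditioning and letting $\delta\to0$ gives
$$\liminf\,(\pi_0\epsilon_0+\pi_1\epsilon_1)\ge\mathcal E\big(\theta\sqrt{c_\star\beta}\big).\qquad∎$$
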